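# THE HEAVY-TAILED LIMIT LAWS OF GREENWOOD'S STATISTIC

Claude

*Autonomous unpublished manuscript*

Greenwood's statistic $T_n$ is the sum of the squared spacings of an i.i.d. sample from a distribution $F$. Hsing and Carroll (1992) met it as the noiseless case of sliced inverse regression, and found its limit law when the tails of $F$ are regularly varying and balanced. We assume nothing about $F$, and suppose only that $(T_n-b_n)/a_n$ converges in distribution, along the full sequence, to a nondegenerate $W$. If some moment of $W$ is infinite, there are exactly two possibilities. Either the tails of $F$ are regularly varying and balanced, or $F$ is carried by a compact Lebesgue null set and the law of $W$ is a member of Urbanik's class $L_\infty$ with no negative jumps. Every nondegenerate law of the latter kind occurs, including the stable laws totally skewed to the right. With no condition on the moments of $W$, we also prove that $a_n\ge\exp\{-C(\log n)^2\}$ for large $n$, where $C$ depends only on $W$. For the Urbanik laws we find the sharp asymptotic constant. It is $1/4$ for a normal limit.

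*Key words and phrases.* Domain of attraction, Greenwood's statistic, regular variation, sliced inverse regression, spacings, stable laws.

## 1. Introduction.

Let $X,X_1,X_2,\dots$ be i.i.d. with distribution function $F$, and let $X_{(1)}\le\dots\le X_{(n)}$ be the ordered values of $X_1,\dots,X_n$. The statistic
$$T_n=\sum_{i=1}^{n-1}\{X_{(i+1)}-X_{(i)}\}^2$$
goes back to Greenwood (1946). It is asymptotically normal, on the scale $n^{-3/2}$, for uniform samples [Moran (1947)] and for densities bounded away from zero and infinity on an interval [Weiss (1957), Baryshnikov, Penrose and Yukich (2009)].

Hsing and Carroll (1992) were led to other distributions by their study of sliced inverse regression. When a scalar predictor $X$ is a monotone function of the response $Y$, their overlapping estimate of $E\{\mathrm{cov}(X|Y)\}$ equals $T_n/(2n)$. They used this identity to examine their fourth moment condition. Suppose that
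$$P\{|X|>x\}\text{ is regularly varying with index }-\alpha<0,\qquad \frac{P\{X<-x\}}{P\{|X|>x\}}\to p\in[0,1].\tag{1.1}$$
Their Theorem 3.1 gives the limit in distribution of $T_n/\{F_{|X|}^{-1}(1-1/n)\}^2$ as
$$p^{2/\alpha}G^-+(1-p)^{2/\alpha}G^+,\qquad G^\pm=\sum_{j\ge1}\{(\Gamma_j^\pm)^{-1/\alpha}-(\Gamma_{j+1}^\pm)^{-1/\alpha}\}^2,\tag{1.2}$$
where the $\Gamma_j^\pm$ are the arrival times of two independent unit Poisson processes. (They take each tail to be regularly varying, which is the same as (1.1) if $0<p<1$.) They also treat exponential-like tails, but do not attempt a general theory.

In this paper we ask how far that theorem can be extended. We let $F$ be arbitrary and assume only that, for some $a_n>0$ and $b_n$,
$$(T_n-b_n)/a_n\to_d W\quad\text{as }n\to\infty,\qquad W\text{ nondegenerate}.\tag{1.3}$$
Section 2 classifies the limits that have an infinite moment. If the support of $F$ has positive Lebesgue measure, such a limit forces both parts of (1.1). For general $F$ there is exactly one further family, which consists of mixtures, in the sense of convolution, of stable laws. Section 2 also gives a lower bound on $a_n$ that holds for every $F$ and $W$. In Section 3 we construct discrete distributions that produce every law in the second family and attain the lower bound. Technical results are in the Appendix.

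We know of no earlier converse theorem or stable limit for $T_n$. Limit laws for spacings near the extremes are given, under domain of attraction assumptions, by Nagaraja, Bharath and Zhang (2015). A converse in a similar spirit to ours, for occupancy counts, is due to Barbour and Gnedin (2009). The second family of laws was studied by Urbanik (1973) and Sato (1980) in connection with sums of independent variables. Stable laws arise in Section 3 much as they do for sums of random exponentials [Ben Arous, Bogachev and Molchanov (2005)].

## 2. Limit laws and rates for $T_n$.

Theorem 2.1 is the classification and Theorem 2.3 is the lower bound. Both rest on comparing the fluctuations of the statistic at different sample sizes.

For real $t$ put $a_t=a_{[t]}$, $b_t=b_{[t]}$ and $v(t)=-\log a_t$. Call a sequence $t\to\infty$ *fast* if $a_{10t}/a_t\to0$ along it. Constants $C$ may change from line to line, and inequalities are asserted for large $t$ or $n$.

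Let $Q=F^{-1}$, and let $\mu$ be the measure on $(0,1)$ with $\mu[x,y)=Q(y)-Q(x)$. Let $M$ be the measure $2\mu(dx)\mu(dy)$ on the intervals $I=[x,y]$, $0<x<y<1$. Write $|I|$ for length.

Put $k(x)=x^2/(1+x^2)$. To a nondegenerate infinitely divisible law with Gaussian variance $\sigma^2$ and Lévy measure $\Xi$ carried by $(0,\infty)$, we attach the function
$$h(u)=\sigma^2e^{2u}+\int k(e^ux)\,\Xi(dx).\tag{2.1}$$
Clearly $h>0$, $h(-\infty)=0$ and $0<(\log h)'\le2$.

The quantity $e^{-2u}h(u)$ is the integral of $(1+x^2)/(1+e^{2u}x^2)$ against the Khinchin measure $\sigma^2\delta_0+k\,\Xi$. These integrands are continuous on $[0,\infty]$, and they determine finite measures there by the uniqueness of Stieltjes transforms. Hence $h$ determines the law up to translation. Likewise, if $h_n\to h$ pointwise, then the corresponding laws converge after translation.

For a nonzero finite measure $\kappa$ on $(0,2]$, let $\mathscr L_\kappa$ be the law, defined up to translation, with
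$$\sigma^2=\kappa\{2\},\qquad \frac{\Xi(dx)}{dx}=\int_{(0,2)}c_\beta x^{-1-\beta}\kappa(d\beta),\qquad c_\beta=\frac2\pi\sin\frac{\pi\beta}2 .$$
Equivalently, $h(u)=\int e^{\beta u}\kappa(d\beta)$. These are the nondegenerate members of $L_\infty$ without negative jumps [Sato (1980)], and point masses give the stable ones. Let $\beta^*$ be the largest point of the support of $\kappa$.

**THEOREM 2.1.** *Suppose that* (1.3) *holds and that $E|W|^r=\infty$ for some $r>0$. Then exactly one of the following is true.*

(a) *Condition* (1.1) *holds, and $W$ has the law of* (1.2) *up to location and scale.*

(b) *We have $a_{10t}/a_t\to0$, the support of $F$ is a compact Lebesgue null set, and $W$ has a law $\mathscr L_\kappa$.*

REMARKS. (i) Every law listed is a limit of $T_n$; see Theorem 3.1 for (b).

(ii) The proof gives (a) whenever (2.2) below holds, and (b) whenever $a_{10t}/a_t\to0$, with no assumption on moments. In particular, the noiseless estimate $T_n/(2n)$ has a nondegenerate limit at rate $n^{1/2}$, under some centering, if and only if (1.1) holds with $P\{|X|>x\}\sim cx^{-4}$ for some $c>0$.

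(iii) We do not classify the limits whose moments are all finite, such as those arising from exponential-like tails.

PROOF OF THEOREM 2.1. *Case 1: $a_{10t}/a_t$ does not tend to zero.* Call $s$ good if $a_s\ge ca_{s/10}$, and choose $c\le1/2$ so that there are arbitrarily large good $s$. By Lemma A.4(ii), for each large good $s$ we have $a_{s'}>2a_s$ for some $s'\in\{10s,100s,\dots,Ls/10\}$. The first such $s'$ is again good.

We thus obtain $t_j$ with $10\le t_{j+1}/t_j\le L$ and $a_{t_{j+1}}>2a_{t_j}$. By Lemma A.4(i), $a_{t_{j+2}}/C\le a_t\le Ca_{t_{j-1}}$ on $[t_j,t_{j+1}]$. Therefore
$$C^{-1}\lambda^{1/C}\le a_{\lambda t}/a_t\le C\lambda^C,\qquad\lambda\ge1.\tag{2.2}$$

Summing the bound of Lemma A.2 over dyadic intervals now gives $|Q(1/t)|+|Q(1-1/t)|\le Ca_t^{1/2}$. By (2.2), every subsequence has a further one along which $nP\{X/a_n^{1/2}\in\cdot\}$ converges vaguely on $[-\infty,\infty]\setminus\{0\}$ to a measure $\nu$ with no mass at $\pm\infty$. Fix such a subsequence. Put $H(x)=\nu\{|y|>x\}$, and let $\Pi_\lambda$ be a Poisson process with intensity $\lambda\nu$.

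For a bounded set $\xi\subset\mathbf R$ that accumulates at most at $0$, let $|\xi|$ be its largest modulus. Let $S(\xi)$ be the Euclidean norm of the vector of spacings of $\xi\cup\{0\}$. Then
$$|S(\xi\cup\xi')-S(\xi)|\le\sqrt2\,|\xi'|.\tag{2.3}$$
To see this, write each point as its truncation to $[-|\xi'|,|\xi'|]$ plus a remainder. Each vector of spacings becomes a sum of two nonnegative vectors. The first has norm at most $\sqrt2|\xi'|$, and the second has the same norm for both sets.

The points $X_i/a_n^{1/2}$, $i\le\lambda n$, converge to $\Pi_\lambda$ [Resnick (1987), Proposition 3.21]. By (2.3), the points near $0$ may be neglected. The point $0$ may be adjoined, since $X_1/a_n^{1/2}\to0$. Hence
$$T_{[\lambda n]}/a_n\to_d S(\Pi_\lambda)^2.\tag{2.4}$$
The support of $S(\Pi_1)$ begins at $0$, so $b_n/a_n\to-\operatorname{ess\,inf}W$ along the full sequence. We may therefore take $b_n=0$. By convergence of types, $S(\Pi_\lambda)=_dc(\lambda)W^{1/2}$, and (2.2) gives $c(\lambda)\to0$ as $\lambda\to0$.

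Counting the points of modulus greater than $\varepsilon<x/3$ and using (2.3), we get
$$\lambda H(x+2\varepsilon)e^{-\lambda H(\varepsilon)}\le P\{S(\Pi_\lambda)>x\}\le\lambda H(x-2\varepsilon)+\lambda^2H(\varepsilon)^2.\tag{2.5}$$
Thus $jP\{W^{1/2}>x/c(1/j)\}\to H(x)$ at continuity points. Also $H\not\equiv0$, as $W$ is nondegenerate.

We use the following lemma of Feller [(1971), VIII.8, Lemma 3]. If $U$ is monotone, $x_j\to\infty$, and $jU(x_jx)$ converges on a dense set to a limit that is finite and positive on an interval, then $U$ is regularly varying and the limit is a multiple of a power. It gives $H(x)=c_0x^{-\alpha}$, where $\alpha>0$ is the tail index of $W^{1/2}$.

Now (2.5) yields $P\{S(\Pi_\lambda)>x\}\sim\lambda c_0x^{-\alpha}$ as $x\to\infty$. So $c_0$ is determined by $W$, and $c(\lambda)=\lambda^{1/\alpha}$. Rescale $a_n$ so that $c_0=1$. Then $nP\{|X|>xa_n^{1/2}\}\to x^{-\alpha}$ along the full sequence, which proves the first half of (1.1).

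Each $\nu$ has density $q_\pm(x)\alpha x^{-\alpha-1}$ at $\pm x$, where $q_+=q$, $q_-=1-q$ and $0\le q\le1$. The measures $\nu$ are exactly the limit points of $P\{X/y\in\cdot\}/P\{|X|>y\}$ as $y\to\infty$. So the set $\mathscr P$ of functions $q$ that arise is weak* compact and closed under dilations. For all of them, $S(\Pi_\lambda)=_d\lambda^{1/\alpha}W^{1/2}$.

By Lemma A.6, $\mathscr P$ consists of at most two constants. The increments of $nP\{X>a_n^{1/2}\}$ tend to zero, so only one constant occurs. This proves (1.1), and (2.4) identifies the limit as (1.2).

*Case 2: $a_{10t}/a_t\to0$.* Now $a_t$ decreases faster than any power of $t$, so Lemma A.2 shows that the support is bounded. By Lemma A.3(iv), for fixed $\varepsilon>0$,
$$M\{I\subset[\varepsilon,1-\varepsilon]:|I|\le1/t\}\le C\sum_{j\ge0}2^jt\,a_{2^jt}=o(1/t).$$
By Cauchy–Schwarz the left side is at least $\mu_c[\varepsilon,1-\varepsilon]^2/(t+1)$, where $\mu_c$ is the nonatomic part of $\mu$. Hence $\mu_c=0$. The atoms of $\mu$ are the lengths of the gaps in the support, so the support is a null set.

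By Lemma A.5, $W$ is infinitely divisible without negative jumps. It remains to identify $h$. That lemma provides, for each large $t$, a function $g\ge0$ such that
$$\Phi_s(u):=\int k(e^ug)\,d\rho_s=h\{u-v(s)+v(t)\}+o(1)\quad\text{uniformly in }t\le s\le2t,\tag{2.6}$$
where
$$\rho_s(dx\,dy)=s^2e^{-s(y-x)}dx\,dy,\qquad -1<x<1,\ y>x.$$
Moreover $v(s)-v(t)$ is bounded below. Since $\rho_s\{y-x>d\}=2se^{-sd}$, we have $\Phi_{t+1}(u)-\Phi_t(u)\to0$. Hence $v(n+1)-v(n)\to0$.

We next find stretches on which $v$ is nearly linear. Fix $\delta>0$, and take $t_0$ beyond which all jumps of $v$ are smaller than $\delta$. For $\eta>0$, let $t$ be the first of the points $t_0e^{j\eta}$, $j\ge0$, with $v(te^\eta)-v(t)\ge\delta$. It exists because $v(t)/\log t\to\infty$, and it tends to infinity as $\eta\to0$.

Let $\eta\to0$ along a sequence for which all the limits
$$d_i=\lim\{v(te^{-(i-1)\eta})-v(te^{-i\eta})\},\qquad i\ge0,$$
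exist. Then $\delta\le d_0\le\infty$, and $-\infty<d_i\le\delta$ for $i\ge1$.

The function $s^{-2}\Phi_s(u)$ is log-convex in $s$. Applying (2.6) at three consecutive grid points gives
$$h(u)^2\le h(u+d_{i+1})\,h(u-d_i)\quad\text{for all }u.$$
In particular $d_0<\infty$. Take logarithms and integrate over $[-R,0]$. Since $\log h$ is Lipschitz,
$$(d_{i+1}-d_i)\{\log h(0)-\log h(-R)\}\ge-C.$$
Letting $R\to\infty$ gives $d_{i+1}\ge d_i$. Therefore every $d_i$ equals $\delta$.

Fix $u$ and $m$, and apply (2.6) with base point $t'=te^{-m\eta}$. Let $\lambda_\eta$ be the image of the measure $k(e^ug)\rho_{t'}$ under the map $\omega=\exp\{-\eta t'(y-x)\}\in[0,1]$. Its mass is bounded, and
$$\Phi_{t'e^{i\eta}}(u)=e^{2i\eta}\int\omega^{i+o(1)}\lambda_\eta(d\omega).$$
A weak limit $\lambda_0$ therefore satisfies $h(u-i\delta)=\int\omega^i\lambda_0(d\omega)$ for $1\le i\le m$. So the matrix $(h\{u-(i+j)\delta\})_{1\le i,j\le m/2}$ is nonnegative definite.

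Since $u,\delta,m$ are arbitrary and $h$ is continuous, every matrix $(h(u_i+u_j))$ is nonnegative definite. A continuous function with this property is a two-sided Laplace transform $\int e^{\beta u}\kappa(d\beta)$ of a positive measure [Widder (1941), Chapter VI]. Finally, $h(-\infty)=0$ and $(\log h)'\le2$ confine $\kappa$ to $(0,2]$. □

Under (1.1), the argument for (2.4) applies with $a_n=\{F^{-1}_{|X|}(1-1/n)\}^2$, and (2.5) shows that the limit has tail index $\alpha/2$. This gives the following equivalence.

**COROLLARY 2.2.** *Suppose that the support of $F$ is unbounded or has positive Lebesgue measure. Then* (1.3) *holds for some $a_n$, $b_n$ and some $W$ with an infinite moment if and only if* (1.1) *holds.*

The next result limits how tightly $T_n$ can concentrate while still having a limit law.

**THEOREM 2.3.** *If* (1.3) *holds, then*
$$\limsup_{n\to\infty}\frac{\log(1/a_n)}{(\log n)^2}\le C_W<\infty,$$
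*where $C_W$ depends only on the law of $W$. If that law is $\mathscr L_\kappa$, one may take $C_W=1/(2\beta^*)$.*

PROOF. If there is no fast sequence, then $v(t)\le C\log t$ and the upper limit is at most $0$. Otherwise Lemma A.5 applies, and $W$ has a function $h$. Let $b>0$ be any number such that
$$h(u-b)<e^{-1}h(u)\quad\text{for some }u.\tag{2.7}$$
Such a $b$ exists because $h(-\infty)=0$. For $\mathscr L_\kappa$ we have $h(u-b)/h(u)\to e^{-\beta^*b}$ as $u\to\infty$, so every $b>1/\beta^*$ qualifies. We show that the upper limit is at most $b/2$.

Put $s=t+t/\log t$ and let $\varepsilon>0$. The set $\{y-x>(1+\varepsilon)t^{-1}\log t\}$ has $\rho_t$-measure $2t^{-\varepsilon}$, and $d\rho_s/d\rho_t\ge e^{-1-\varepsilon}$ on its complement. Along any fast sequence, (2.6) therefore gives
$$\liminf h\{u-v(s)+v(t)\}\ge e^{-1}h(u).$$
By (2.7), $v(s)-v(t)\le b$ eventually along that sequence. Consequently there is a $C$ such that every large $t$ satisfies
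$$v(10t)-v(t)\le C\quad\text{or}\quad v(t+t/\log t)-v(t)\le b.$$

Start from a fixed $t$ and repeatedly take a step of whichever kind is available. A step of the first kind increases $(\log t)^2/2$ by at least $\log t$, and one of the second kind increases it by $1+o(1)$. So $v(t)\le\{b/2+o(1)\}(\log t)^2$ along this chain. The chain meets $[10n,100n]$ for every large $n$, and Lemma A.4(i) transfers the bound to $v(n)$. □

## 3. Distributions that attain the bound.

We now show that neither the list in Theorem 2.1(b) nor the constant in Theorem 2.3 can be reduced. The idea is to use many short intervals whose endpoints are almost sure to be sampled, while their midpoints are occasionally missed.

**THEOREM 3.1.** *For every nonzero finite measure $\kappa$ on $(0,2]$, there is a discrete $F$ with bounded support such that* (1.3) *holds with limit $\mathscr L_\kappa$ and $a_n=e^{-v(n)}$, where*
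$$v(t)=\frac1{\beta^*}\Big\{\frac12(\log t)^2-\frac23(\log t)^{3/2}\Big\}.$$

PROOF. In this proof $v$ is the smooth function just displayed. We restrict it to a half-line on which it is increasing and concave. Note that $\beta^*tv'(t)=\log t-(\log t)^{1/2}$.

Choose finitely supported measures $\kappa_m$ on $(0,\beta^*)$ that have the same mass as $\kappa$ and converge weakly to it. Let $V_m$ be positive numbers with $V_{m+1}\ge2V_m$, to be chosen large. Let $\chi_m$ be the tent function on $[V_m,V_{m+2}]$ with value $1$ at $V_{m+1}$. Its Lipschitz constant is at most $1/V_m$, and $\sum_m\chi_m=1$ on $[V_2,\infty)$.

For each $m$ and each atom $\beta$ of $\kappa_m$, create a *cell* labelled $(t,\beta)$ whenever
$$N_{m,\beta}(t)=c_\beta\kappa_m\{\beta\}\int^t\chi_m\{v(s)\}\,e^{\beta sv'(s)}\,dv(s)$$
first reaches a positive integer. The cell is an interval of length $(2w)^{1/2}$, where $w=e^{-v(t)}$. Lay the cells end to end from the origin, in increasing order of $t$. Give each midpoint probability $\beta v'(t)$ and each right endpoint probability $(\log t)^2/t$.

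There are at most $Ct(\log t)\exp\{-(\log t)^{1/2}\}$ cells with label at most $t$. So the total length is finite, and the total probability is less than $1$ if $V_1$ is large. Put the remaining probability at the origin. This defines $F$. We take the $V_m$ so large that $\beta\ge(\log t)^{-1/2}$ for every cell.

Let $n^*=n(\log n)^{1/4}$. The cells with $t\le n^*$ number at most $n^2$, and their endpoints each have probability at least $(\log n)^{7/4}/n$. With probability tending to one, all these endpoints are sampled. The other cells have total length $o(a_n^{1/2})$, because $v(n^*)-v(n)\ge C^{-1}\log n\log\log n$.

A cell whose endpoints are sampled contributes $w$ to $T_n$ if its midpoint is sampled, and $2w$ otherwise. Thus
$$T_n=\text{constant}+\sum_{t\le n^*}w\,1\{\text{midpoint not sampled}\}+o_p(a_n).$$

On a set of probability $\varepsilon$, multinomial counts are within total variation distance $\varepsilon$ of independent Poisson counts. Any fixed finite set of midpoints is sampled with probability tending to one in both models. We may therefore take the indicators to be independent, with means $p_n=\exp\{-n\beta v'(t)\}$.

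These means tend to zero uniformly over $t\le n^*$. We shall prove that
$$\sum_{\text{cells}}p_n\,k(e^uw/a_n)\to\int e^{\beta u}\kappa(d\beta)\quad\text{for every }u.\tag{3.1}$$
The cells with $t>n^*$ contribute $o(1)$ here. Given (3.1), replacing the indicators by Poisson variables with the same means changes the characteristic function of the normalized sum by $O(\max p_n)$. The theorem then follows from the continuity property stated after (2.1).

Fix $m$ and $\beta$, and write $y=v(t)-v(n)$. The summand in (3.1) is
$$f(t)=k(e^{u-y})\,e^{-n\beta v'(t)},$$
the product of a decreasing and an increasing function with values in $[0,1]$. Its sum over the corresponding cells differs from $\int f\,dN_{m,\beta}$ by at most the supremum plus the variation of $f$ on $\{v(t)\ge V_m\}$.

This error tends to zero as $V_m\to\infty$, uniformly in $n$ and $|u|\le m$. Indeed, for large $n$ the second factor is small on $t\le2n$ and the first is small on $t\ge2n$. For bounded $n$ the first is small throughout.

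Next,
$$\int f\,dN_{m,\beta}=c_\beta\kappa_m\{\beta\}\int\chi_m\{v(n)+y\}\,k(e^{u-y})\,e^{\beta(t-n)v'(t)}\,dy.$$
By concavity $(t-n)v'(t)\le y$, and for fixed $y$ the left side tends to $y$ as $n\to\infty$. Also $c_\beta\int k(e^{u-y})e^{\beta y}dy=e^{\beta u}$. By dominated convergence, the displayed quantity is $\kappa_m\{\beta\}\chi_m\{v(n)\}e^{\beta u}+o(1)$ as $V_m\to\infty$. This is again uniform in $n$, in $|u|\le m$ and in the later $V_j$, since for bounded $n$ and $y$ the factors $\chi_m$ eventually vanish.

We can thus choose $V_m$ so that the cells belonging to $m$ contribute $\chi_m\{v(n)\}\int e^{\beta u}\kappa_m(d\beta)$ to (3.1), with error at most $2^{-m}$ for all $n$ and $|u|\le m$. For fixed $m$ this error also tends to zero as $n\to\infty$, since only finitely many cells are involved. Summing over $m$ proves (3.1). □

## APPENDIX

**Technical results.** Lemmas A.1–A.5 assume (1.3). Write $X_i=Q(U_i)$ with $U_i$ uniform. For a finite set $\xi\subset(0,1)$, let $T(\xi)$ be the sum of the squared spacings of $Q(\xi)$. Say that an interval is *cut* if it meets $\xi$. If $\xi$ avoids the atoms of $\mu$ and has extreme points $l$ and $r$, expanding the squares gives
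$$T(\xi)=\sum_{l<x<r}\mu\{x\}^2+M\{I\subset(l,r):I\text{ uncut}\}.\tag{A.1}$$
Let $D_t=[1/t,1-1/t]$, and let $l',r'$ be the extreme points of $\xi\cap D_t$. Then
$$T(\xi)=\sum_{x\in D_t}\mu\{x\}^2+M\{I\subset D_t:I\text{ uncut}\}+R,\tag{A.2}$$
where
$$|R|\le\mu[l\wedge t^{-1},l']^2+\mu[r',r\vee(1-t^{-1})]^2.$$

Write $P_s$, $E_s$ and $T(s)$ when $\xi$ is a Poisson process of rate $s$, and put
$$\tau_s(z)=P\{|T(s)-b_s|>za_s\}.$$
A tilde denotes the difference of two independent copies. For a sum $Y=\sum Y_i$ of independent variables, we use the inequality of Esseen (1968),
$$\sup_xP\{|Y-x|\le z\}\le Cz\Big\{\sum E\min(1,\tilde Y_i^2)\Big\}^{-1/2},\qquad z\ge1.\tag{A.3}$$
We also use the following consequence of Lévy's inequality: $\sum P\{|\tilde Y_i|>z\}\le4P\{|\tilde Y|>z\}$ whenever the right side is at most $1$.

**LEMMA A.1.** (i) *If $|m-n|\le n^{1/2}$, then $a_m\le Ca_n$ and $|b_m-b_n|\le Ca_n$. Consequently, with $Z$ standard normal and independent of $W$,*
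$$\limsup_{s\to\infty}\tau_s(z)\le P\{C^{1+|Z|}(1+|W|)\ge z\}.\tag{A.4}$$

(ii) *Along a fast sequence, $T(s)-T_{[s]}=o_p(a_t)$ uniformly in $t\le s\le2t$, when both are built from the same $U_i$.*

PROOF. For $l<r$ put $f(x)=\{Q(x)-Q(l)\}^2+\{Q(r)-Q(x)\}^2$. Let
$$\vartheta(l,r)=E\min[1,\{f(U)-f(U')\}^2/a_n^2],$$
with $U,U'$ independent and uniform on $(l,r)$. Redefine $\vartheta$ as $0$ if $r-l>2n^{-1/2}$.

Given the two extremes and the order statistics of one parity, $T_n$ is a sum of independent terms. So (A.3) and (1.3) show that $\Theta=\sum_i\vartheta(U_{(i-1)},U_{(i+1)})$ is $O_p(1)$.

The pairs $(U_{(i-1)},U_{(i+1)})$ have intensity $(n)_3d(1-d)^{n-3}$, where $d=r-l$ and $(n)_j$ is the falling factorial. Two disjoint pairs have joint intensity $(n)_6dd'(1-d-d')^{n-6}$. Hence $E\Theta^2\le5E\Theta+\{1+o(1)\}(E\Theta)^2$. By Chebyshev's inequality, $E\Theta$ must be bounded.

For $x<y<z$ put $\delta=2\{Q(y)-Q(x)\}\{Q(z)-Q(y)\}$, and now let $d=z-x$. As $f$ is a quadratic in $Q$ with leading coefficient $2$, we have $\delta\le\max\{f(x),f(z)\}-f(y)$. For $r-l\le2n^{-1/2}$ it follows that
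$$\vartheta(l,r)\ge2(r-l)^{-3}\int_{l<x<y<z<r}\min(1,\delta^2/a_n^2).$$
Insert this in $E\Theta$, keeping only $l\in(x-1/n,x)$ and $r\in(z,z+1/n)$. We obtain
$$n^3\int_{\mathscr T_n}\min(1,\delta^2/a_n^2)\,(1+nd)^{-2}e^{-nd}\,dx\,dy\,dz\le C,\tag{A.5}$$
where $\mathscr T_n=\{1/n<x<y<z<1-1/n,\ d\le n^{-1/2}\}$.

Fix $K$ and let $n-Kn^{1/2}\le m\le3n$. By exchangeability, $U_m$ and its two neighbours among $U_1,\dots,U_{m-1}$ form a triple in $\mathscr T_n$ with probability $1-O(1/n)$. On that set the triple has density at most $Cn^2e^{-nd}$, and $T_{m-1}-T_m=\delta$. By (A.5) and Cauchy–Schwarz,
$$E\min(1,|T_m-T_{m-1}|/a_n)\le Cn^{-1/2}.\tag{A.6}$$
Splitting at $nd=2\log n$ also gives $P\{|T_m-T_{m-1}|>a_n\}\le C(\log n)^2/n$.

Thus $T_m-T_n=O_p(a_n)$ uniformly in $|m-n|\le n^{1/2}$. As $W$ is nondegenerate, the bounds on $a_m$ and $b_m$ follow. Iterating them and applying the central limit theorem to the Poisson sample size gives (A.4).

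For (ii), let $n=[t]$. It suffices to improve (A.6) to $o(n^{-1/2})$. By Cauchy–Schwarz, the triples with $nd>A$ contribute at most $\varepsilon_An^{-1/2}$, where $\varepsilon_A\to0$ as $A\to\infty$. For the others, use
$$\min(1,\delta/a_t)\le(a_{10t}/a_t)\min(1,\delta/a_{10t})+1\{\delta>a_{10t}\},$$
and apply (A.5) at sample size $[10t]$. Their contribution is $o(n^{-1/2})$ for each fixed $A$. □

**LEMMA A.2.** *Let $0<x<y\le1/2$. If $\mu[x,y]^2>2za_t$, then $\min(1,tx)e^{-ty}\le2\tau_t(z)$. In particular, $\mu[1/(At),A/t]^2\le C_Aa_t$ for each $A>1$. The same holds at the right end of $(0,1)$.*

PROOF. Condition on the points in $(y,1)$; there is at least one with probability at least $1/2$. The interval $(0,y]$ is empty with probability $e^{-ty}$. With probability $txe^{-ty}$ it contains exactly one point, lying in $(0,x)$. The values of $T(t)$ on these two events differ by more than $2za_t$. So $|T(t)-b_t|>za_t$ throughout one of them. The second assertion follows from the first and (A.4). □

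Consider a family of intervals $I\subset D_t$ with $|I|\le\ell$. Take two tilings of the line by blocks of length $2\ell$, offset by $\ell$, and assign each $I$ to one block that contains it. The intervals assigned to one tiling form a *class*. For a block $B$ of a class, let $w_B$ be the $M$-mass assigned to it. Let $\zeta_B$ be the uncut part of this mass and $\eta_B=w_B-\zeta_B$ the cut part. Under $P_s$, different blocks are independent.

**LEMMA A.3.** *Let $f\ge0$ be nondecreasing with $f(0)=0$. The following hold, with constants that do not depend on the class.*

(i) *For $s\ge t$ and $z\ge z_0$,*
$$\sum_BP_s\{|\tilde\zeta_B|>2za_s\}\le C\tau_s(z),\qquad\sum_BE_s\min(1,\tilde\zeta_B^2/a_s^2)\le C.$$

(ii) *If $s\le s'$, then $E_sf(\eta_B)\le(s/s')e^{4\ell s'}E_{s'}f(|\tilde\zeta_B|)$.*

(iii) *If $\ell=2^{j+1}/t$ with $j\ge0$, all lengths exceed $\ell/2$, and $s\ge10t$, then $E_sf(\zeta_B)\le16e^{-2^j}E_tf(2|\tilde\zeta_B|)$.*

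(iv) *If $\ell\le A/t$ and all lengths are at least $1/(At)$, then $w_B\le C_Aa_t$.*

PROOF. (i) Condition on the points outside $D_s$, on the event that both end intervals are occupied. This event has probability $(1-e^{-1})^2$. By (A.1), $T(s)=Y+Y_1$, where $Y=\sum\zeta_B$ and $Y_1$ are both nonincreasing functions of the configuration in $D_s$.

Resample that configuration to form $\tilde Y$ and $\tilde Y_1$. Each is nonincreasing in the first copy and nondecreasing in the second. Such functions of a Poisson process are positively correlated, by the Harris–FKG inequality [Last and Penrose (2018), Theorem 20.4]. As $\tilde Y_1$ is symmetric,
$$P\{\tilde Y+\tilde Y_1>x\}\ge\tfrac12P\{\tilde Y>x\}.$$
Hence $P_s\{|\tilde Y|>2za_s\}\le C\tau_s(z)$. Now apply (A.4), Lévy's inequality and (A.3).

(ii) We have $\eta_B=0$ when $B$ is empty. On nonempty configurations in $B$, $dP_s/dP_{s'}\le(s/s')e^{2\ell s'}$. Under $P_{s'}$, an independent copy of $B$ is empty with probability at least $e^{-2\ell s'}$.

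(iii) Every interval assigned to $B$ contains one of the eight equal parts of $B$. So $P_s\{\zeta_B>0\}\le8\exp(-5\cdot2^j)$. On the other hand, $P_t\{\zeta_B=w_B\}\ge\exp(-4\cdot2^j)$. Since $E_t\zeta_B\le w_B/e$, we also have $P_t\{\zeta_B\le w_B/2\}\ge1/4$. Thus $P_t\{2|\tilde\zeta_B|\ge w_B\}\ge\frac12\exp(-4\cdot2^j)$.

(iv) Under $P_t$, each of the events $\zeta_B=0$ and $\zeta_B=w_B$ has probability bounded below in terms of $A$. Apply (i) with $z$ large. □

The next lemma separates the two cases of Theorem 2.1. Its second part says that, for a heavy-tailed limit, a scale that does not collapse must soon grow.

**LEMMA A.4.** (i) *For each $L$, we have $a_s\le C_La_t$ whenever $10t\le s\le Lt$.*

(ii) *Suppose that $E|W|^r=\infty$ for some $r>0$, and let $0<c\le1/2$. There is a power of ten $L\ge100$ such that, for all large $t$, $a_{10t}\ge ca_t$ implies $a_{Lt}>2a_{10t}$.*

PROOF. (i) Take $L$ to be an integer and use (A.2). By Lemma A.2, $R=O_p(a_t)$. Divide the intervals longer than $1/t$ into the classes of Lemma A.3(iii). For these, and for large $z$,
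$$\sum P_s\{\zeta_B>4za_t\}\le Ce^{-2^j}\tau_t(z),\qquad\sum E_s\min(1,\zeta_B^2/a_t^2)\le Ce^{-2^j}.$$
For the remaining intervals, $\eta_B$ at rate $s$ is stochastically smaller than a sum of $L$ independent copies at rate $t$. Lemma A.3(i) and (ii) then give
$$\sum P_s\{\eta_B>2Lza_t\}\le C_L\tau_t(z),\qquad\sum E_s\min(1,\eta_B^2/a_t^2)\le C_L.$$
By truncation and Chebyshev's inequality, $T(s)/a_t$ is tight after centering.

With probability bounded below, the Poisson sample size $m$ is within $s^{1/2}/2$ of $s$. In that case $a_m\ge a_s/C$ by Lemma A.1. As $W$ is nondegenerate, $a_s/a_t$ is bounded.

(ii) We may take $r\ge2$ to be an integer. Put $s=10t$ and $s'=Lt$, with $L$ chosen below. Suppose that $a_t\le a_s/c$ and $a_{s'}\le2a_s$ along some sequence $t\to\infty$. We show that $E|W|^r<\infty$.

For $z>0$ put $\|Y\|=\{E\min(|Y|,z)^r\}^{1/r}$. This is subadditive, and $\|\lambda Y\|\le\lambda\|Y\|$ for $\lambda\ge1$.

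Call a finite family of independent variables $Y_i\ge0$ a *group*. Suppose that $\sum E\min(1,Y_i^2)\le\varsigma$, and that $\sum P\{Y_i>x_1\}\le1$ for some $x_1\ge1$. Then
$$\Big\|\sum\{Y_i-E\min(Y_i,x_1)\}\Big\|\le C_rx_1(\varsigma^{1/2}+\varsigma^{1/r})+C_r\Big[\int_0^zx^{r-1}\sum P\{Y_i>x_1+x\}\,dx\Big]^{1/r}.\tag{A.7}$$
The first term comes from Rosenthal's inequality for the variables $\min(Y_i,x_1)$. For the second, let $e_i=\min\{(Y_i-x_1)_+,z\}$, and let $N$ count the nonzero $e_i$. Then $E(\sum e_i)^r\le E(N^{r-1}\sum e_i^r)\le E(1+N)^{r-1}\sum Ee_i^r$.

Put $\tau^*(x)=\tau_t(cx/4)+\tau_{s'}(cx/4)$. We divide the random terms in (A.2), measured in units of $a_s$, into groups satisfying $\sum P_s\{Y_i>x\}\le\varepsilon\tau^*(x)$ for $x\ge x_1$.

1. For the classes of Lemma A.3(iii), use the $\zeta_B$. Both $\varsigma$ and $\varepsilon$ may be taken to be $Ce^{-2^j}$. For $j\le j_0$ we may take $\varepsilon=0$ if $x_1$ is large, by Lemma A.3(iv).

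2. For lengths in $(1/s',1/t]$, use the $\eta_B$. Lemma A.3 gives $\varsigma\le C_L$, and $\varepsilon=0$ if $x_1$ is large.

3. For lengths at most $1/s'$, use the $\eta_B$. Lemma A.3(i) and (ii), at rate $s'$, give $\varsigma\le C$ and $\varepsilon=C/L$.

4. Outside an event of vanishing probability, the left term in the bound for $|R|$ is at most three times
$$\mu[l,1/s')^2+\mu[1/s',1/t]^2+\mu[1/t,l'\wedge\tfrac12]^2.$$
Treat each summand as a group with one member, and treat the right term likewise. Lemma A.2 at rate $s'$, with $y=1/s'$, gives $\varepsilon=C/L$ for the first summand, since $P_s\{l\le x\}\le sx$. The second is at most $C_La_s$, so it has $\varepsilon=0$ for large $x_1$. For the third, note that $P_s\{l'\ge y\}\le(e^{1-ty})^{10}$. Lemma A.2 at rate $t$ bounds its tail by $\{2e\tau^*(x)\}^{10}$, so its $\varepsilon$ is as small as we please for large $x_1$.

By choosing $L$ and $j_0$ large, and then $x_1$, we can make the sum of $\varepsilon^{1/r}$ over all groups smaller than any given $\varepsilon_0$. By (A.4),
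$$\limsup\int_0^zx^{r-1}\tau^*(x)\,dx\le C(1+\|W\|)^r.$$
Summing (A.7) therefore gives constants $b'_s$ such that
$$\limsup\|\{T(s)-b'_s\}/a_s\|\le C'+C\varepsilon_0(1+\|W\|).$$
Here $C'$ does not depend on $z$, and $C$ depends on none of $z,L,j_0,x_1$.

Conditioning on the sample size as in (i), and symmetrizing, we see that the left side is at least $\|\tilde W\|/C$. Also $\|W\|\le|\operatorname{med}W|+2\|\tilde W\|$. For small $\varepsilon_0$ we obtain $\|W\|\le C''+\|W\|/2$. Letting $z\to\infty$ gives $E|W|^r<\infty$, a contradiction. □

**LEMMA A.5.** *If a fast sequence exists, then $W$ is infinitely divisible, with Lévy measure carried by $(0,\infty)$. Along any fast sequence, $a_s/a_t$ is bounded for $t\le s\le2t$, and there are functions $g=g_t\ge0$ for which* (2.6) *holds for every $u$.*

PROOF. Let $s=s(t)\in[t,2t]$ be arbitrary. In (A.2), $R=O_p(a_{10t})=o_p(a_t)$ by Lemma A.2. For fixed $A$, consider the intervals of length at most $A/t$. Lemma A.3(i) and (ii), with $s'=10t$, give $\sum E_s\min(1,\eta_B^2/a_t^2)\to0$. These intervals therefore contribute a constant plus $o_p(a_t)$. The same is true if $A=A_t\to\infty$ slowly enough, and $A_t$ can be chosen independently of $s$.

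For $-1<x<1$ and $y>x$, put
$$g(x,y)=a_t^{-1}M\{I\subset D_t\cap(x,y):|I|>A/t\},$$
and put $g=0$ for $x\ge1$. Extend the Poisson process to $(-1,\infty)$, with points $x_1<x_2<\cdots$, and let $Y=\sum g(x_j,x_{j+1})$. By Lemma A.1(ii),
$$T_{[s]}/a_t=\text{constant}+Y+o_p(1).\tag{A.8}$$

We claim that, if $\int\min(1,g^2)\,d\rho_s$ is bounded, then for each $\theta$,
$$Ee^{i\theta Y}=\exp\Big\{\int(e^{i\theta g}-1)\,d\rho_s\Big\}+o(1).\tag{A.9}$$
The argument is the principle of conditioning [Jakubowski (1986)]. Let $\gamma(x)=E\exp\{i\theta g(x,x+\mathcal E/s)\}-1$, with $\mathcal E$ unit exponential. Since $g=0$ for $y-x\le A/t$, we have $|\gamma|\le2e^{-A}$ and $|\gamma|^2\le2e^{-A}|\operatorname{Re}\gamma|$. Thus $s\int|\gamma|^2\to0$.

The sum $\sum\gamma(x_j)$ has mean $\int(e^{i\theta g}-1)\,d\rho_s$ and variance $s\int|\gamma|^2$. So $\prod\{1+\gamma(x_j)\}$ equals the exponential in (A.9) times $1+o_p(1)$. That exponential has modulus at least some $2c_1>0$.

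The partial products of $e^{i\theta g(x_j,x_{j+1})}/\{1+\gamma(x_j)\}$ form a martingale with mean one and predictable denominators. Stop it just before the modulus of the accumulated denominator falls below $c_1$. The stopped martingale is bounded, and the probability of stopping tends to zero. Taking expectations proves (A.9).

Suppose that $\int\min(1,g^2)\,d\rho_t\to\infty$ along a subsequence. Choose $\lambda\to\infty$ with $\int\min(1,g^2/\lambda^2)\,d\rho_t=1$. At $s=t$, (A.8) shows that $Y/\lambda$ is asymptotically degenerate. So (A.9), applied to $g/\lambda$, gives $\int\{1-\cos(\theta g/\lambda)\}\,d\rho_t\to0$. Integration over $0<\theta<1$ yields a contradiction.

Since $\rho_s\le4\rho_t$, (A.9) therefore holds for every choice of $s$. Taking $s=t$ exhibits $W$ as a limit of translated compound Poisson laws with positive jumps. This proves the first assertion.

Let $\psi(\theta)=-\log|Ee^{i\theta W}|$. From $\rho_s\le4\rho_t$ we get $|E\exp(i\theta T_{[s]}/a_t)|\ge e^{-4\psi(\theta)}-o(1)$. Thus $\tilde T_{[s]}/a_t$ is tight, and $a_s/a_t$ is bounded. Now (1.3), (A.8) and (A.9) give
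$$\int(1-\cos\theta g)\,d\rho_s=\psi(\theta a_s/a_t)+o(1).$$
Both sides are at most $C(1+\theta^2)$. Replace $\theta$ by $\theta e^u$ and integrate against $e^{-\theta}d\theta$ on $(0,\infty)$. Since $\int_0^\infty(1-\cos\theta x)e^{-\theta}d\theta=k(x)$, the result is (2.6). □

The last lemma supplies the balance condition in (1.1). It uses the notation $S$, $|\xi|$ and $\Pi_\lambda$ of Section 2.

**LEMMA A.6.** *Let $\alpha>0$. Let $\mathscr P$ be a nonempty set of functions $q:(0,\infty)\to[0,1]$ that is weak\* compact in $L^\infty$ and closed under dilations. For $q\in\mathscr P$, let $\nu$ have density $q_\pm(x)\alpha x^{-\alpha-1}$ at $\pm x$, where $q_+=q$ and $q_-=1-q$. Suppose that, for each $\lambda>0$, the law of $S(\Pi_\lambda)$ is the same for all $q\in\mathscr P$. Then $\mathscr P\subset\{q_0,1-q_0\}$ for some constant $q_0$.*

PROOF. The leading term in the tail of $S(\Pi_\lambda)$ does not involve $q$. We isolate a later term that does, by taking differences in $\lambda$.

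Let $\phi(0)=0$, and let $\phi'$ be continuous with compact support in $(0,\infty)$. Apply the Mecke formula [Last and Penrose (2018), Theorem 4.1] to the point of largest modulus. It gives
$$f(\lambda,z):=\lambda^{-1}E\phi\{S(\Pi_\lambda)/z\}=\int E\big[\phi\{S(\Pi_\lambda\cup\{y\})/z\}\,1\{|\Pi_\lambda|<|y|\}\big]\,\nu(dy).$$

Fix an integer $K>1/\alpha$. Let $\Pi^0,\dots,\Pi^K$ be independent Poisson processes with intensities $\lambda\nu,\nu,\dots,\nu$. For $A\subset\{1,\dots,K\}$, put $\Pi^A=\Pi^0\cup\bigcup_{i\in A}\Pi^i$. Then
$$z^{1+\alpha}\sum_A(-1)^{\#A}f(\lambda+\#A,z)=\sum_\pm\int_0^\infty E(zJ_\pm)\,q_\pm(zx)\,\alpha x^{-\alpha-1}dx,\tag{A.10}$$
where
$$J_\pm=\sum_A(-1)^{\#A}\phi\{S(\Pi^A\cup\{\pm zx\})/z\}\,1\{|\Pi^A|<zx\}.$$

By (2.3), $J_\pm=0$ for $x$ below some $x_0>0$. Let $\omega=\min_{1\le i\le K}|\Pi^i|$, which is integrable because $P\{\omega>y\}\le y^{-K\alpha}$. We have $|zJ_\pm|\le C\omega$. This is immediate if $\omega\ge zx\ge zx_0$. Otherwise, pair $A$ with $A\cup\{i\}$ for the minimizing $i$ and use (2.3).

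Let $R_\pm(\xi)=\max(\pm\xi\cup\{0\})$. If $zx>|\xi|$, then $S(\xi\cup\{\pm zx\})^2=\{zx-R_\pm(\xi)\}^2+S(\xi)^2$. Hence, as $z\to\infty$,
$$zJ_\pm=-\phi'(x)\sum_A(-1)^{\#A}R_\pm(\Pi^A)+o(1).$$
The error is bounded in terms of $x$, $z$ and the moduli of the points, whose law does not involve $q$.

Put $H_\pm(y)=\int_y^\infty q_\pm(x)\alpha x^{-\alpha-1}dx$. Writing $R_\pm=\int_0^\infty1\{R_\pm>y\}\,dy$, we find that the last alternating sum has mean $-L_\pm(\lambda)$, where
$$L_\pm(\lambda)=\int_0^\infty e^{-\lambda H_\pm(y)}\{1-e^{-H_\pm(y)}\}^K\,dy.$$
By dominated convergence, (A.10) equals
$$\sum_\pm L_\pm(\lambda)\int\phi'(x)\,q_\pm(zx)\,\alpha x^{-\alpha-1}dx+o(1),$$
uniformly in $q$. The left side of (A.10) is the same for all $q\in\mathscr P$, and $L_\pm(\lambda)$ is weak* continuous in $q$.

Given $z_j\to\infty$, call $(q,\bar q)$ a *pair* if there are $q_j\in\mathscr P$ with $q_j\to q$ and $q_j(z_j\,\cdot)\to\bar q$. Let $y_\pm(u)$ be the Lebesgue measure of $\{H_\pm>u\}$, computed from $q$. Since $\phi$ and $\lambda$ are arbitrary, uniqueness of Laplace transforms shows that
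$$\bar q(x)\,y_+(u)+\{1-\bar q(x)\}\,y_-(u)\tag{A.11}$$
is the same, for almost every $x$ and all $u>0$, for any two pairs belonging to the same sequence $z_j$.

*In any pair, either $q\equiv1/2$ or $\bar q$ is constant.* Indeed, if $q\not\equiv1/2$, then $y_+(u)\ne y_-(u)$ for some $u$. Comparing the pair with its dilation by $\theta$ gives $\bar q(x)=A_\theta\bar q(\theta x)+B_\theta$ almost everywhere. Suppose that $\bar q$ is not constant. Comparing essential ranges gives $|A_\theta|=1$. Then $A_\theta=A_{\sqrt\theta}^2=1$ and $B_\theta=0$. So $\bar q$ is invariant under every dilation, a contradiction.

By compactness, $\mathscr P$ therefore contains a constant $q_0$. For the pair $(q_0,q_0)$, (A.11) equals
$$\{q_0^{1+1/\alpha}+(1-q_0)^{1+1/\alpha}\}\,u^{-1/\alpha}.$$
By strict convexity, the only other constant that $\mathscr P$ can contain is $1-q_0$.

Every $\bar q\in\mathscr P$ is the second member of a pair, as one sees by taking $q_j=\bar q(\cdot/z_j)$ and passing to a subsequence. If $q_0\ne1/2$, then $1/2\notin\mathscr P$, so every member of $\mathscr P$ is constant and we are done.

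Finally, let $q_0=1/2$, and suppose that some $q\in\mathscr P$ is not constant. The italicized statement shows that $q(z\,\cdot)\to1/2$ both as $z\to\infty$ and as $z\to0$. Taking $q_j=q$ in (A.11) then gives
$$y_+(u)+y_-(u)=2(2u)^{-1/\alpha}.$$
The monotone functions $y_\pm$ are therefore continuous. It follows that $H_\pm$ are decreasing bijections of $(0,\infty)$ with inverses $y_\pm$.

The function $\Delta(y)=y^\alpha|H_+(y)-H_-(y)|$ is continuous and tends to zero at $0$ and $\infty$. Let $\Delta^*\in(0,1)$ be its maximum, and let $y^*$ be the largest point at which this is attained. Put $\gamma_\pm(u)=(2u)^{1/\alpha}y_\pm(u)$. Since $H_+(y)+H_-(y)=y^{-\alpha}$,
$$\gamma_+(u)+\gamma_-(u)=2,\qquad|\gamma_\pm(u)^\alpha-1|=\Delta\{y_\pm(u)\}.$$
So $\gamma_\pm$ take values between $\gamma_*=(1-\Delta^*)^{1/\alpha}$ and $\gamma^*=(1+\Delta^*)^{1/\alpha}$.

At $u=\max_\pm H_\pm(y^*)$, one of $\gamma_\pm(u)$ equals $\gamma^*$, whence $\gamma_*+\gamma^*\le2$. At $u=\min_\pm H_\pm(y^*)$, one of them equals $\gamma_*$, so the other is at least $\gamma^*$. The corresponding point $y_\pm(u)$ exceeds $y^*$ and also maximizes $\Delta$. This contradicts the choice of $y^*$. □
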